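\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\Swap}{\mathrm{Swap}}

\title{Proving FDR control for group-level simultaneous knockoffs\\ with one sign flip and one companion threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
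An association is more credible when it appears in several independent data sources. The generalized simultaneous (GS) knockoff procedures of \citet{wang2023} select groups of variables with this property, and they control the false discovery rate (FDR), or a modified FDR, in finite samples. This paper gives a shorter proof of that theorem. Negating the statistic of one discovery moves the ``$+1$'' in the knockoff rule from the numerator to the denominator. The new rule defines a single companion threshold, whichever discovery was negated. It follows that each error rate equals the mean of a ratio that is at most the target level by definition. The proof uses no martingale, no conditioning and no comparison among leave-one-out thresholds.
\end{abstract}

\noindent\textbf{Keywords}: FDR, Knockoffs, Multiple testing, Replicability, Variable selection

\section{Introduction}

Medical studies often draw on records from several sites that cannot be merged into one table. Knockoff methods let each site contribute a vector of summary statistics, from which a joint list of findings is produced with an FDR guarantee. The guarantee is delicate because the same statistics determine both the cutoff and the findings that pass it. In this paper, we show that one counting observation is enough to handle this dependence.

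\subsection{The long COVID example}

\citet{wang2023} studied risk factors for long COVID at four sites of the National COVID Cohort Collaborative. The sites differed in how they recorded the outcome, and also in which variables represented a condition such as obesity or diabetes. Each condition was therefore treated as a group of variables, and the aim was to find the groups that matter at every site. The theorem behind that analysis, their Theorem 4.1, is the one we prove.

\subsection{Selecting simultaneous signals at the group level}

Write $[n]=\{1,\dots,n\}$. There are $K$ independent datasets and $M$ groups. Dataset $k$ has an outcome $Y^k$ and predictors $\mathbf{X}^k$, among which group $m$ has index set $G_{km}$. The null groups of dataset $k$ and the union null set are
\[
\HH^k=\bigl\{m\in[M]: Y^k \perp\!\!\!\perp \mathbf{X}^k_{G_{km}} \mid \mathbf{X}^k_{-G_{km}}\bigr\},
\qquad
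\HH=\bigcup_{k=1}^K\HH^k .
\]
For a selected set $\Sh\subseteq[M]$ and a target level $q$, the error rates of interest are
\begin{equation}\label{eq:rates}
\mathrm{FDR}_{\mathrm{group}}=\EE{\frac{|\Sh\cap\HH|}{|\Sh|\vee1}},
\qquad
\mathrm{mFDR}_{\mathrm{group}}=\EE{\frac{|\Sh\cap\HH|}{|\Sh|+1/q}} .
\end{equation}
Neither can exceed $1$, so we take $0<q<1$ throughout.

\subsection{Related prior work}

The knockoff filter is due to \citet{barber2015}. It was extended to groups by \citet{dai2016}, to the Model-X setting by \citet{candes2018}, and to union null hypotheses by \citet{dai2023}, whose way of combining datasets is the one used here. We know of two proofs of FDR control for these filters. Both first reduce the problem to the inequality
\begin{equation}\label{eq:classical}
\EE{\frac{V^+(\tau)}{1+V^-(\tau)}}\le1,
\qquad V^{\pm}(t)=\#\{m\in\HH:\pm W_m\ge t\},
\end{equation}
where the $W_m$ are the filter statistics and $\tau$ is the selection threshold.

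The first proof is that of \citet{barber2015}. It conditions on the magnitudes and the non-null signs, shows that the ratio in \eqref{eq:classical} is a reverse-time supermartingale, applies optional stopping, and evaluates a binomial sum. \citet{wang2023} follow this route, as does the recent exposition of \citet{hemerik2026}.

The second proof, which is the closest to ours, is the leave-one-out argument of \citet{barber2020}; see also \citet{zhang2026}. For each $j$, it introduces the threshold $T_j$ obtained when $W_j$ is replaced by $|W_j|$, and it uses sign symmetry to exchange the event $W_j\ge T_j$ for the event $W_j\le-T_j$. The resulting fractions have denominators that depend on $j$. A separate lemma shows that $T_j=T_l$ whenever $W_j$ and $W_l$ are both at most $-\min(T_j,T_l)$. That lemma is then used to rewrite the denominators so that the fractions can be added.

We take from \citet{barber2020} the idea of changing one null sign at a time. It has older analogues for the Benjamini--Hochberg procedure \citep{ferreira2006}. \citet{soloff2026} also combines a single flip with a deterministic bound on a sum, in order to control the boundary FDR of a different, randomized filter.

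\subsection{Our contribution}

Our observation is that the threshold after a flip can be written down explicitly, by a formula that does not involve the flipped index. This has the following consequences.
\begin{itemize}
\item The flip can be applied to the false discovery proportion itself. Three steps of the leave-one-out proof disappear: the reduction to \eqref{eq:classical}, the lemma comparing $T_j$ with $T_l$, and the rewriting of denominators.
\item One calculation proves both parts of the theorem of \citet{wang2023}, for every admissible combining function, with ties and zero statistics allowed. It relies on no outside result.
\item The calculation gives exact formulas for the two error rates, which we have not seen stated before.
\end{itemize}

\section{Generalized simultaneous knockoff method}

\subsection{Preliminaries}

\begin{definition}
(Swaps and flips) For $u\in\R^{2M}$ and $S\subseteq[M]$, the vector $u_{\Swap(S)}$ is obtained by exchanging entries $m$ and $m+M$ for each $m\in S$. For $w\in\R^M$, the vector $w^{(m)}$ is obtained by negating entry $m$.
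\end{definition}

\begin{definition}\label{def:osff}
(OSFF; \citealp{dai2023}) A measurable map $f:(\R^{2M})^K\to\R^M$ is a \emph{one swap flip sign function} if, for every $S\subseteq[M]$, applying $\Swap(S)$ to any one of its $K$ arguments negates the output entries in $S$ and leaves the others unchanged.
\end{definition}

\begin{definition}
(Tail counts and candidate thresholds) For $w\in\R^M$ and $0<t\le\infty$, let
\[
P(w,t)=\#\{j:w_j\ge t\},\qquad N(w,t)=\#\{j:w_j\le-t\},\qquad \TT(w)=\{|w_j|:w_j\ne0\}.
\]
\end{definition}

We use the conventions $\min\emptyset=\infty$ and $0/0=0$.

\subsection{Algorithm}

Set $c=0$ for the \textit{GS knockoff} procedure and $c=1$ for the \textit{GS knockoff}+ procedure.
\begin{itemize}
\item \textit{Step 1: Knockoffs.} Each site separately generates group knockoffs for its predictors.
\item \textit{Step 2: Site statistics.} Site $k$ reports $\U^k=[\Z^k,\widetilde{\Z}^k]\in\R^{2M}$, which holds importance scores for the $M$ groups and their $M$ knockoffs.
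\item \textit{Step 3: Filter statistics.} An OSFF $f$ combines the reports into $\W=f(\U^1,\dots,\U^K)$. One choice is $W_m=\prod_{k}(Z^k_m-\widetilde Z^k_m)$.
\item \textit{Step 4: Selection.} The output is $\Sh=\{m:W_m\ge\tau(\W)\}$, where
\[
\tau(w)=\min\left\{t\in\TT(w):\frac{c+N(w,t)}{P(w,t)\vee1}\le q\right\}.
\]
\end{itemize}

\subsection{The companion threshold}

Because $c+N$ is a nonnegative integer and $q<1$, the condition in Step 4 is equivalent to $c+N\le qP$, even when $P=0$. Put $a=(1-c)/q$, so that $a=0$ for \textit{GS knockoff}+ and $a=1/q$ for \textit{GS knockoff}. Then
\begin{equation}\label{eq:tau}
\tau(w)=\min\bigl\{t\in\TT(w):\ 1+N(w,t)\le q\,[a+P(w,t)]\bigr\}.
\end{equation}
We define the \emph{companion threshold} by adding the $1$ to the other count:
\begin{equation}\label{eq:sigma}
\sigma(w)=\min\bigl\{t\in\TT(w):\ N(w,t)\le q\,[a+1+P(w,t)]\bigr\}.
\end{equation}
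It is used only in the analysis. When no argument is shown, $\tau$ and $\sigma$ mean $\tau(\W)$ and $\sigma(\W)$.

\section{Main results}

\begin{theorem}[\citealp{wang2023}]\label{thm:main}
Let $\U^1,\dots,\U^K$ be independent, and let $\W=f(\U^1,\dots,\U^K)$ for an OSFF $f$. Suppose that
\begin{equation}\label{eq:swap}
\text{for each $m\in\HH$ there is a $k\in[K]$ with}\quad \U^k_{\Swap(\{m\})}\eqd\U^k .
\end{equation}
Then the GS knockoff procedure satisfies $\mathrm{mFDR}_{\mathrm{group}}\le q$, and the GS knockoff+ procedure satisfies $\mathrm{FDR}_{\mathrm{group}}\le q$.
\end{theorem}

Appendix B proves the theorem from the two lemmas in Appendix A.

The statement in \citet{wang2023} asks that every $\U^k$ be invariant in law under swaps of subsets of $\HH$, while their proof uses swaps of subsets of $\HH^k$. Each of these conditions implies \eqref{eq:swap}, so both readings are covered. Independence across datasets is their standing assumption, and their proof uses it in the form stated here.

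\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem \ref{thm:main}, each of the two procedures satisfies
\begin{equation}\label{eq:exact}
\EE{\frac{|\Sh\cap\HH|}{a+|\Sh|}}=\EE{\frac{V^-(\sigma)}{a+1+P(\W,\sigma)}}
\end{equation}
and
\begin{equation}\label{eq:exact2}
\EE{\frac{V^+(\tau)}{1+V^-(\tau)}}=\mathbb{P}\{V^-(\sigma)\ge1\}.
\end{equation}
\end{corollary}

These by-products of the proof are derived in Appendix C. The second shows that the classical inequality \eqref{eq:classical} also follows from our argument, although the theorem no longer needs it.

\section{Numerical illustration}

Take $M=3$ null groups with magnitudes $(3,2,1)$ and independent fair signs, and run \textit{GS knockoff}+ at $q=1/2$. The table lists the eight equally likely outcomes.

\begin{center}
\begin{tabular}{lcccccccc}
\toprule
Signs & ${+}{+}{+}$ & ${+}{+}{-}$ & ${+}{-}{+}$ & ${-}{+}{+}$ & ${+}{-}{-}$ & ${-}{+}{-}$ & ${-}{-}{+}$ & ${-}{-}{-}$\\
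\midrule
$\tau$ & $1$ & $2$ & $\infty$ & $\infty$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
$|\Sh\cap\HH|/(|\Sh|\vee1)$ & $1$ & $1$ & $0$ & $0$ & $0$ & $0$ & $0$ & $0$\\
\midrule
$\sigma$ & $1$ & $1$ & $1$ & $1$ & $2$ & $2$ & $\infty$ & $\infty$\\
$V^-(\sigma)/(1+P(\W,\sigma))$ & $0$ & $1/3$ & $1/3$ & $1/3$ & $1/2$ & $1/2$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Both ratios have mean $1/4$, in agreement with \eqref{eq:exact}, but only the second stays at or below $q$ in every outcome. In effect, each false discovery passes its share $1/|\Sh|$ of the error to the outcome in which its own sign is negative. The first column passes on three shares of $1/3$, and the second passes on two shares of $1/2$. The proof shows that no outcome ever receives more than $q$.

\section{Discussion}

We have derived the GS knockoff guarantees from two facts: negating one null statistic preserves the law of $\W$, and it turns the selection rule into the companion rule. The groups and the multiple datasets enter only through the first fact. The proof therefore applies to any statistics with $\W^{(m)}\eqd\W$ for every null $m$, including those of the ordinary Fixed-X and Model-X filters.

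There are two limitations. First, like the original theorem, ours assumes exact swap invariance, which has to be checked for the knockoff construction in use. The argument of \citet{barber2020} was designed to cover approximate knockoffs as well, and we have not treated them. Second, the formulas in Corollary \ref{cor:exact} involve the unknown set $\HH$, so they describe the error rates but cannot be evaluated from data.

\section*{Appendix A: Technical lemmas}

The first lemma is the one-coordinate form of the sign symmetry in \citet{dai2023} and \citet{wang2023}. The second is deterministic.

\begin{lemma}\label{lem:sym}
Under the assumptions of Theorem \ref{thm:main}, $\W^{(m)}\eqd\W$ for every $m\in\HH$.
\end{lemma}

\begin{proof}
Choose $k$ as in \eqref{eq:swap} and replace $\U^k$ by $\U^k_{\Swap(\{m\})}$. By independence, the joint law of $(\U^1,\dots,\U^K)$ is unchanged. By Definition \ref{def:osff}, the output of $f$ changes from $\W$ to $\W^{(m)}$.
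\end{proof}

\begin{lemma}\label{lem:flip}
Let $w\in\R^M$, $m\in[M]$ and $w'=w^{(m)}$. Then $w'_m\ge\tau(w')$ if and only if $w_m\le-\sigma(w)$. When these hold, $\tau(w')=\sigma(w)$ and $P(w',\tau(w'))=1+P(w,\sigma(w))$.
\end{lemma}

\begin{proof}
Thresholds are positive, so both conditions fail if $w_m\ge0$. Suppose that $w_m<0$. We have $\TT(w')=\TT(w)$, and for $0<t\le|w_m|$,
\[
1+N(w',t)=N(w,t),\qquad P(w',t)=1+P(w,t).
\]
For these $t$, the inequality in \eqref{eq:tau} for $w'$ is therefore the inequality in \eqref{eq:sigma} for $w$. Hence one of the minima $\tau(w')$ and $\sigma(w)$ is at most $|w_m|$ exactly when the other is, and in that case they are equal. The last claim is the displayed formula for $P$ at this common value.
\end{proof}

\section*{Appendix B: Proof of the main theorem (Theorem \ref{thm:main})}

Write the error rate as a sum over the null groups. In the term for $m$, replace $\W$ by $\W^{(m)}$, as Lemma \ref{lem:sym} allows, and apply Lemma \ref{lem:flip} with $w=\W$. This gives
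\begin{align}
\EE{\frac{|\Sh\cap\HH|}{a+|\Sh|}}
&=\sum_{m\in\HH}\EE{\frac{\ind{W_m\ge\tau(\W)}}{a+P(\W,\tau(\W))}}\notag\\
&=\sum_{m\in\HH}\EE{\frac{\ind{W_m\le-\sigma}}{a+1+P(\W,\sigma)}}
\;\le\;\EE{\frac{N(\W,\sigma)}{a+1+P(\W,\sigma)}}\;\le\;q.\label{eq:chain}
\end{align}
The last ratio is at most $q$ by \eqref{eq:sigma} when $\sigma<\infty$, and it is $0$ when $\sigma=\infty$. By \eqref{eq:rates}, the left side is $\mathrm{FDR}_{\mathrm{group}}$ for \textit{GS knockoff}+, where $a=0$, and $\mathrm{mFDR}_{\mathrm{group}}$ for \textit{GS knockoff}, where $a=1/q$. \qed

\section*{Appendix C: Proof of Corollary \ref{cor:exact}}

The two equalities in \eqref{eq:chain} give \eqref{eq:exact}. For \eqref{eq:exact2}, let $m\in\HH$. By Lemma \ref{lem:flip}, the vector $\W^{(m)}$ selects $m$ exactly when $W_m\le-\sigma$. Its threshold is then $\sigma$, and it has $V^-(\sigma)-1$ null entries at or below $-\sigma$. Lemma \ref{lem:sym} therefore gives
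\[
\EE{\frac{\ind{W_m\ge\tau}}{1+V^-(\tau)}}=\EE{\frac{\ind{W_m\le-\sigma}}{V^-(\sigma)}}.
\]
Summing over $m\in\HH$, with $0/0=0$, yields \eqref{eq:exact2}. \qed

\end{document}
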